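# Sharp Generalization Bounds for Representative Domain Adaptation with Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representative domain adaptation minimizes a convex combination of empirical risks from several domains. We ask how fast this combination can converge uniformly to the target risk when $N$ samples come from the $K$ most favorable domains. For binary losses of finite VC dimension, we prove upper and lower bounds for every function class and every target. They show that, apart from degenerate targets, the rate $o(N^{-1/2})$ is attainable exactly when $K\to\infty$. The gain is governed by the entropy of the *dual* class. For classes with shatter exponent $d>1$ and dual shatter exponent $d^*>1$, the optimal worst-case rate is
$$\min\Big\{\sqrt{\ln(2K)/(NK^{1/d^*})},\ K^{-\frac12-\frac1{2d}}\Big\},$$
up to constant factors, for all $1\le K\le N$. The classical VC bound and the two shatter-function bounds of discrepancy theory are its endpoints. As a by-product, no stratification of the cube improves the order of the expected star discrepancy of jittered sampling.

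## 1 Introduction

A generalization bound controls the largest difference between empirical and expected risks over a function class. For a class of finite VC dimension and $N$ samples from one distribution, this difference has order $N^{-1/2}$.

Zhang, Zhang, Fan and Ye [23] studied the same difference for a convex combination of empirical risks from several sources and a target. Their Theorem 5.3 is presented as showing that a Bennett-type argument improves the remainder to $o(N^{-1/2})$. This cannot hold in general. When all domains coincide, it contradicts the central limit theorem for a single loss of positive variance. The exponent in their argument tends to the usual one as the deviation tends to zero.

Nevertheless, their model does contain a mechanism for faster convergence. The sample size of each domain is fixed, so only the variance *within* the domains contributes to the fluctuation. This suggests our question:

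> *When is the rate $o(N^{-1/2})$ actually attainable, and what is the best rate that $K$ domains can provide?*

Our lower bounds limit every possible generalization bound for this learning process. Our upper bounds describe what is achieved when the sources are chosen to suit the target, as in stratified data collection.

### 1.1 Overview of Main Results

We introduce a number $\omega_K$, the cost of splitting a distribution into $K$ domains when the error is only *averaged* over the function class. We then prove three main results.

First, every choice of domains, weights and sample sizes has fluctuation of order at least $\omega_{2K}\sqrt{\ln(2K)/N}$, once $N\omega_{2K}^2\ge\ln(2K)$ (Theorem 5.1). The logarithm is thus unavoidable for every VC class.

Second, a single family of $K$ domains controls all functions at once (Theorem 5.2). It matches the lower bound up to constants whenever $\omega_K\asymp K^{-\gamma}$ with $0<\gamma<1/2$. No geometric structure is assumed.

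Third, we obtain the rate stated in the abstract (Theorem 6.3). Its lower bound holds for arbitrary sources, including those whose mixture differs from the target.

### 1.2 Organization of the Paper

Section 2 states the problem, and Sections 3 and 4 introduce the quantities in our bounds. Section 5 gives the bounds, Section 6 derives the rates, and Section 7 treats examples. Section 8 discusses prior works and Section 9 concludes. Appendix A collects auxiliary inequalities, and Appendix B proves the main results.

## 2 Problem Setup

Let $\mathcal F$ be a countable class of measurable functions $\mathcal Z\to\{0,1\}$ with VC dimension $v<\infty$, and let $T$ be the target distribution. For a finite measure $\mu$, write $\mu f=\int f\,d\mu$ and $|\mu|=\mu(\mathcal Z)$.

Let $1\le K\le N$. An *$(N,K)$-design* consists of at most $K$ distributions $S_k$ on $\mathcal Z$, weights $w_k\ge0$ with sum $1$, and sample sizes $N_k\ge1$ with sum at most $N$. From independent samples $z^{(k)}_n\sim S_k$ we form
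$$\mathrm E_{\mathbf w}f=\sum_k\frac{w_k}{N_k}\sum_{n=1}^{N_k}f(z_n^{(k)}),\qquad \mathrm{gap}=\mathbb E\sup_{f\in\mathcal F}|\mathrm E_{\mathbf w}f-Tf|.$$
The target sample of [23], with weight $\tau$, is included by letting one domain equal $T$. The expected excess target risk of the minimizer of $\mathrm E_{\mathbf w}$ is at most twice the gap.

The *mixture* of the design is $M=\sum_kw_kS_k$. We study two quantities:

- $G_T(N,K)$, the infimum of the gap over all $(N,K)$-designs;
- $G^\circ_T(N,K)$, the infimum over those with $M=T$.

Throughout,
$$\lambda=\sqrt{\ln(2K)/N}.$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $v$ and on the fixed parameters of the statement. They never depend on $N$ or $K$.

## 3 Integral Probability Metric and Within-Domain Variation

### 3.1 Integral Probability Metric

Following [23], put
$$D_{\mathcal F}(S,T)=\sup_f|Sf-Tf|,\qquad D^{(\mathbf w)}_{\mathcal F}=\sum_kw_kD_{\mathcal F}(S_k,T).$$

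**Theorem 3.1.** *For every $(N,K)$-design and every $f\in\mathcal F$,*
$$4\sqrt N\cdot\mathrm{gap}\ \ge\ \sum_kw_k\min\{S_kf,1-S_kf\}\ \ge\ \min\{Tf,1-Tf\}-D^{(\mathbf w)}_{\mathcal F}.$$

The bounds of [23] are informative when $D^{(\mathbf w)}_{\mathcal F}$ is small. Theorem 3.1 shows that a faster rate is impossible in that regime. It requires sources that are individually far from the target while their mixture is close to it.

### 3.2 Within-Domain Variation

Let $\partial f=\{(z,z'):f(z)\ne f(z')\}$ and
$$\chi(\mu,f)=\mu(f)\,\mu(1-f)=\tfrac12(\mu\otimes\mu)(\partial f).$$
The variance of $\mathrm E_{\mathbf w}f$ is $\sum_k\chi(w_kS_k,f)/N_k$. The letter $\pi$ always denotes a finitely supported distribution on $\mathcal F$, and $\chi(\mu,\pi)$ is the average of $\chi(\mu,f)$ over $f\sim\pi$.

**Definition 3.1.** For a finite measure $\mu$, let
$$\omega_K(\mu)=\sup_\pi\ \inf_{\mu=\mu_1+\dots+\mu_K}\ \sum_{k=1}^K\sqrt{\chi(\mu_k,\pi)},$$
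where the *pieces* $\mu_k$ are nonnegative measures, possibly zero.

For fixed $\pi$, the infimum divided by $\sqrt N$ is the root-mean-square error of the best stratification under Neyman's allocation [21], ignoring rounding. These strata may depend on $\pi$, whereas a design must serve every $f$ simultaneously.

The number $\omega_K(\mu)$ is nonincreasing in $K$. It is also monotone in $\mu$: if $\mu\le\mu'$, multiply each piece of $\mu'$ by $d\mu/d\mu'$.

## 4 Uniform Entropy Number and Its Dual

Each $\pi$ defines a pseudometric $\rho_\pi(z,z')=\pi\{f:f(z)\ne f(z')\}$ on $\mathcal Z$. With $\mathcal N$ denoting covering numbers by closed balls centered in the set, define
$$\mathcal N_1(\xi)=\sup_Q\mathcal N(\mathcal F,\xi,L_1(Q)),\qquad \mathcal N_1^*(\xi)=\sup_\pi\mathcal N(\mathcal Z,\xi,\rho_\pi).$$
Here $Q$ ranges over distributions on $\mathcal Z$. Thus $\ln\mathcal N_1$ is the uniform entropy number, and $\ln\mathcal N_1^*$ is its dual.

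For real $d,d^*>1$, we say that $\mathcal F$ has *type $(d,d^*,A)$* if, for every $m\ge1$:

- $\mathcal F$ has at most $Am^d$ restrictions to any $m$ points;
- any $m$ functions of $\mathcal F$ cut $\mathcal Z$ into at most $Am^{d^*}$ cells.

We use four known facts.

**(F1)** A class of type $(d,d^*,A)$ satisfies $\mathcal N_1(\xi)\le C\xi^{-d}$ and $\mathcal N_1^*(\xi)\le C\xi^{-d^*}$ for $0<\xi\le1$. This is Haussler's packing lemma [10], in the form given in [18, Chapter 5], applied to the class and to its dual. General measures reduce to empirical ones by sampling.

**(F2)** By Sauer's lemma and Assouad's bound on the dual VC dimension [4], $\mathcal F$ has type $(v+1,2^{v+1},A)$ with $A$ depending only on $v$.

**(F3)** For a class of type $(d,d^*,A)$ and any points $z_1,\dots,z_n$, there are signs $\sigma_i$ with $\sup_f|\sum_i\sigma_if(z_i)|\le Cn^{1/2-1/(2d)}$ [16, 18].

**(F4)** For a family of events of VC dimension at most $u$, any sample of at least $C(u/\theta)\ln(2/\theta)$ independent draws hits all events of probability at least $\theta$, with probability at least $0.9$. Here $C$ is absolute [5].

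The next lemma relates $\omega_K$ to the dual entropy.

**Lemma 4.1.**

*(i) If $\mathcal N_1^*(r)\le K$, then $\omega_K(\mu)\le|\mu|\sqrt r$. In particular, for a class of type $(d,d^*,A)$,*
$$\omega_K(\mu)\le C|\mu|K^{-1/(2d^*)}.\tag{1}$$

*(ii) Suppose that some $\pi$ satisfies $\mu\{z':\rho_\pi(z,z')<r\}\le|\mu|/(2K)$ for $\mu$-almost every $z$. Then $\omega_K(\mu)\ge|\mu|\sqrt{r/8}$.*

*(iii) If $\mathcal N_1^*(r)\ge2K$, then some distribution $T$ has $\omega_K(T)\ge\sqrt{r/8}$.*

## 5 Generalization Bounds for Representative Domain Adaptation

### 5.1 Lower Bound

**Theorem 5.1.** *Every $(N,K)$-design with mixture $M$ satisfies*
$$\mathrm{gap}\ \ge\ c\Big(D_{\mathcal F}(M,T)+\min\big\{\lambda\,\omega_{2K}(M),\ \omega_{2K}(M)^2\big\}\Big),$$
*where $c>0$ depends only on $v$.*

The main point is the factor $\sqrt{\ln(2K)}$ in $\lambda$. If a few functions of moderate variance explained most of the variation inside the domains, then $K$ further domains would remove that variation, contradicting the definition of $\omega_{2K}$. Hence either one function has very large variance, or polynomially many functions have separate sources of randomness.

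### 5.2 Upper Bound

Fix $\eta\in(0,1/2)$ and define
$$\overline\omega_K(M)=K^{\eta-1/2}+\max_{K^{1-\eta}\le k\le K}\sqrt{k/K}\ \omega_k(M).$$

**Theorem 5.2.** *Every distribution $M$ can be written as $\sum_kw_kS_k$ with at most $K$ terms, so that*
$$\max_kw_k\le\frac2K,\qquad \sup_{f\in\mathcal F}\sum_k\chi(w_kS_k,f)\le\frac{C\,\overline\omega_K(M)^2}{K}.\tag{2}$$
*With $N_k=\lfloor N/K\rfloor$, these domains give, for every $N\ge K$,*
$$\mathrm{gap}\le D_{\mathcal F}(M,T)+C\lambda\,\overline\omega_K(M).\tag{3}$$
*The constant $C$ depends only on $v$ and $\eta$. If $M$ is non-atomic, the $S_k$ can be taken to be its conditional distributions on the cells of a partition.*

**Remark 5.1.** Labels are not needed to construct the sources when the labeling function belongs to the hypothesis class $\mathcal G$. Apply the theorem, on the input space, to $\{|g-g'|:g,g'\in\mathcal G\}$. Since $\chi(\mu,|g-g'|)\le\chi(\mu,g)+\chi(\mu,g')$, the number $\omega_K$ of this class is at most $\sqrt2$ times that of $\mathcal G$.

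### 5.3 Bounds for Every Class and Every Target

Since $\min\{\lambda\omega,\omega^2\}\ge\lambda\omega-\lambda^2$, the two theorems yield
$$c\inf_M\big\{D_{\mathcal F}(M,T)+\lambda\omega_{2K}(M)\big\}-\lambda^2\ \le\ G_T(N,K)\ \le\ C\inf_M\big\{D_{\mathcal F}(M,T)+\lambda\overline\omega_K(M)\big\}.\tag{4}$$
Moreover, $\overline\omega_K\le\omega_{\lceil K^{1-\eta}\rceil}+K^{\eta-1/2}$. So, apart from constants, the two sides of (4) differ only by an arbitrarily small power of $K$ in the number of domains and an additive term $O(\lambda K^{\eta-1/2})$. Both losses disappear in the rates below.

## 6 Asymptotic Behavior for Representative Domain Adaptation

### 6.1 Asymptotic Convergence

**Theorem 6.1.** *Let $1\le K_N\le N$. If $K_N\to\infty$, then $\sup_TG_T^\circ(N,K_N)=o(N^{-1/2})$. Conversely, if the set of risks $\{Tf:f\in\mathcal F\}$ is infinite and $G_T(N,K_N)=o(N^{-1/2})$, then $K_N\to\infty$.*

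### 6.2 Rate of Convergence

We first consider a given class and sources whose mixture is the target.

**Theorem 6.2.** *The following hold uniformly over $1\le K\le N$.*

*(i) If $\omega_K(T)\asymp K^{-\gamma}$ with $0<\gamma<1/2$, then*
$$G_T^\circ(N,K)\asymp K^{-\gamma}\sqrt{\ln(2K)/N}.$$

*(ii) If $\mathcal N_1^*(\xi)\asymp\xi^{-d^*}$ with $d^*>1$, then*
$$\sup_TG_T^\circ(N,K)\asymp\sqrt{\ln(2K)/(NK^{1/d^*})}.$$

We next allow arbitrary sources.

**Theorem 6.3.** *Fix real numbers $d,d^*>1$ and let*
$$r(N,K)=\min\left\{\sqrt{\frac{\ln(2K)}{NK^{1/d^*}}},\ K^{-\frac12-\frac1{2d}}\right\}.$$

*(i) For every class of type $(d,d^*,A)$ and every target, $G_T(N,K)\le C\,r(N,K)$.*

*(ii) For some $A$, there is a single class of type $(d,d^*,A)$ with the following property. For every $K$, some target satisfies $G_T(N,K)\ge c\,r(N,K)$ for all $N\ge K$.*

The first term is attained by sources whose mixture is the target, and the second by $K$ point masses. In the worst case, no compromise between these strategies gains more than a constant factor.

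When $d<d^*$, there is a transition at $K^{1+1/d-1/d^*}\ln K\asymp N$. With fewer domains the rate is set by the dual exponent, and with more domains it is set by the primal exponent.

## 7 Examples

**Half-spaces and boxes.** Let $\mathcal Z=[0,1]^I$ with $I\ge2$, and let $T$ have a bounded density. Let $\mathcal F$ consist of the half-spaces, the anchored boxes, or the coordinate thresholds $\{z_i\le t\}$, with rational parameters.

Any $m$ such sets produce $O(m^I)$ cells, so (1) gives $\omega_K(T)\le CK^{-1/(2I)}$. For the converse, let $\pi$ be uniform on the $Iq$ thresholds $\{z_i\le j/q\}$, $1\le j\le q$. An open $\rho_\pi$-ball of radius $1/(Iq)$ lies in one grid cube. Lemma 4.1(ii), with $q$ a large multiple of $K^{1/I}$, gives $\omega_K(T)\ge cK^{-1/(2I)}$. Therefore
$$G_T^\circ(N,K)\asymp\sqrt{\ln(2K)/(NK^{1/I})}.$$

For boxes, uniform $T$ and $K=N$, this is the order of the expected star discrepancy of jittered sampling [7]. Hence no choice of strata, volumes and allocation, with weights equal to the volumes, improves on jittered sampling by more than a factor depending on $I$.

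**A useful mismatch.** Take the coordinate thresholds and uniform $T$, and let $M$ be uniform on the main diagonal. Then $D_{\mathcal F}(M,T)=0$.

Cut the diagonal into $K$ equal segments. Each threshold splits at most one of them, so $\omega_K(M)\le K^{-1/2}$ by the Cauchy–Schwarz inequality. Thus $G_T(N,K)\le C\lambda K^{\eta-1/2}$, which for small $\eta$ is polynomially smaller than $G_T^\circ(N,K)$. The infimum over $M$ in (4) is therefore necessary.

## 8 Prior Works

The learning process and the use of $D_{\mathcal F}$ are taken from [23]. The Bennett-type argument there bounds each variance by the squared range, so it cannot detect the effect studied here.

The endpoints of Theorem 6.3 are classical. For $K=1$ it gives the rate $N^{-1/2}$. For $K=N$ its two terms correspond to the discrepancy bounds of Matoušek, Welzl and Wernisch [19] and of Matoušek [16]. Tightness of the dual bound for colorings was proved in [17, 3]. To our knowledge, the rate between these endpoints has not been determined before, nor have bounds such as Theorems 5.1 and 5.2 been given for every VC class and target.

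For half-spaces, strata of small variance follow from Matoušek's partition theorem [15]. Partitions in which every set crosses few cells need not exist for abstract VC classes [2], and (2) is a substitute that always exists. Adams and Nobel [1] obtained partitions with uniformly small boundaries for each fixed measure, with no distribution-free bound on their size. Cutting $\mathcal Z$ along a finite cover of $\mathcal F$ gives variance $K^{-1/(dd^*)}$, whereas Theorem 5.2 gives the optimal $K^{-1/d^*}$.

For the cube, Doerr [7] determined the expected star discrepancy of the grid partition. Other partitions are studied in [11, 22]. Section 7 extends the order of Doerr's lower bound, in each fixed dimension, to all partitions.

Several ideas in our proofs are borrowed. Removing cells in stages goes back to [6, 15]. Duality followed by randomized rounding was used for spanning trees of low crossing number in [9]. The upper bound in Lemma A.2 follows a standard argument, as in [8]. The grouping in Lemma A.3 is from [20]. Our use of (F4) is in the spirit of the small-ball method [13].

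## 9 Conclusion

A convex combination of empirical risks can converge faster than $N^{-1/2}$. Apart from degenerate cases, it needs a growing number of domains that individually differ from the target. We have determined the worst-case trade-off between domains and samples up to constants. For sources whose mixture is the target, we have also determined it for each class and target with regularly decaying $\omega_K$.

The results concern binary losses, and the sources in the upper bounds depend on the target. We have not optimized the dependence on $v$. At the endpoint $\gamma=1/2$, our general upper bound loses a factor $K^\eta$.

## Appendix A. Symmetrization Inequalities and Deviation Inequalities

Enumerate the samples of a design as $z_i$, and put $a_i=w_k/N_k$ when $z_i$ comes from $S_k$. Then $\sum_ia_i=1$. Let $z_i'$ be independent copies and $\sigma_i$ independent uniform signs. Define
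$$Y_f=\sum_i\sigma_ia_i\big(f(z_i)-f(z_i')\big),\qquad\mathcal R=\mathbb E\sup_f|Y_f|,$$
$$a=\max_ia_i,\qquad V=\sup_f\mathbb EY_f^2=2\sup_f\sum_k\frac{\chi(w_kS_k,f)}{N_k}.$$

**Lemma A.1.** $\max\{D_{\mathcal F}(M,T),\mathcal R/2\}\le\mathrm{gap}\le D_{\mathcal F}(M,T)+\mathcal R$.

*Proof.* The process $(Y_f)$ has the law of the difference of two independent copies of $(\mathrm E_{\mathbf w}f)$, whose mean is $(Mf)$. All three inequalities follow from Jensen's inequality and the triangle inequality. ∎

**Lemma A.2.** *With $\ell=\ln(2K)$,*
$$\tfrac12\min\{\sqrt V,\ V/a\}\le\mathcal R\le C\Big(\sqrt{(V+a/K)\,\ell}+a\ell\Big).$$

*Proof.* If $u=\mathbb EY_f^2$, then $\mathbb EY_f^4\le3u^2+a^2u$. Hölder's inequality gives
$$\mathbb E|Y_f|\ge\frac{u^{3/2}}{(\mathbb EY_f^4)^{1/2}}\ge\frac{u}{\sqrt{3u+a^2}},$$
which proves the lower bound.

For the upper bound, condition on the samples and let $y_f=(a_i(f(z_i)-f(z_i')))_i$. Let the distribution $Q$ give mass proportional to $a_i^2$ to each of $z_i,z_i'$. Since $\sum_ia_i^2\le a$, we have $\|y_f-y_g\|_2^2\le4a\,Q|f-g|$.

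By (F1) and (F2), there are $L_1(Q)$-covers of radius $4^{-j}/K$ and log-size at most $C(\ell+j)$, for $j\ge0$. Chaining along them gives
$$\mathbb E_\sigma\sup_f|Y_f|\le C\sqrt\ell\,\Big(\sup_f\|y_f\|_2+\sqrt{a/K}\Big).$$
The map $t\mapsto t^2$ is $2a$-Lipschitz on $[-a,a]$. Symmetrization and the contraction principle [14, Theorem 4.12] therefore give $\mathbb E\sup_f\|y_f\|_2^2\le V+8a\mathcal R$. Hence
$$\mathcal R\le C\sqrt\ell\,\big(\sqrt{V+8a\mathcal R}+\sqrt{a/K}\big),$$
and it remains to solve for $\mathcal R$. ∎

**Remark A.1.** Let $Z=\sup_f|\mathrm E_{\mathbf w}f-Mf|$. By [12, Theorem 1.1],
$$\Pr\{Z\ge\mathbb EZ+x\}\le\exp\big(-x^2/(V+4a\mathbb EZ+3ax)\big).$$
So the design of Theorem 5.2 also satisfies, with probability at least $1-\epsilon$,
$$Z\le C\,\overline\omega_K(M)\sqrt{\ln(2K/\epsilon)/N}+C\ln(1/\epsilon)/N.$$

**Lemma A.3.** *Let $s\ge1$ be an integer. Suppose that $|b_i|\le b$ and $\sum_ib_i^2\ge W\ge2sb^2>0$. Then*
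$$\Pr\Big\{\sum_i\sigma_ib_i\ge\sqrt{sW/8}\Big\}\ge11^{-s}.$$

*Proof.* Form $s-1$ groups of indices, closing each group when its sum of squares first reaches $W/(2s)$. Each uses at most $W/s$, so the remaining indices form a last group with sum of squares at least $W/s$.

By the Paley–Zygmund inequality and symmetry, the signed sum of each group is at least $\frac12\sqrt{W/(2s)}$ with probability at least $3/32>1/11$. These $s$ events are independent. ∎

**Lemma A.4.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $p_t$ given the past. For $\ell>0$, each of the inequalities*
$$\sum_tX_t\le2\sum_tp_t+\ell,\qquad\sum_tp_t\le2\sum_tX_t+2\ell$$
*fails with probability at most $e^{-\ell}$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_t(X_t-2p_t)$ and $\exp\sum_t(p_t/2-X_t)$ have mean at most $1$. Apply Markov's inequality. ∎

## Appendix B. Proofs of Main Results

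### B.1 Proof of Theorem 3.1

Khintchine's inequality with constant $1/\sqrt3$, followed by the Cauchy–Schwarz inequality, gives
$$\mathbb E_\sigma|Y_f|\ge(3N)^{-1/2}\sum_ia_i|f(z_i)-f(z_i')|.$$
The last sum has expectation $\sum_k2w_k\,S_kf\,(1-S_kf)$. The first claim follows from Lemma A.1 and $2p(1-p)\ge\min\{p,1-p\}$. The second holds because $p\mapsto\min\{p,1-p\}$ is $1$-Lipschitz. ∎

### B.2 Proof of Lemma 4.1

We use the identity $\chi(\mu,\pi)=\frac12\iint\rho_\pi\,d\mu\,d\mu$.

(i) Given $\pi$, partition $\mathcal Z$ into at most $K$ measurable cells of diameter at most $2r$. The restrictions $\mu_k$ of $\mu$ satisfy $\chi(\mu_k,\pi)\le r|\mu_k|^2$. This proves the first claim, and (1) follows from (F1).

(ii) Every piece $\mu_k\le\mu$ satisfies
$$\chi(\mu_k,\pi)\ge\frac r2\,|\mu_k|\Big(|\mu_k|-\frac{|\mu|}{2K}\Big)_+\ge\frac r2\Big(|\mu_k|-\frac{|\mu|}{2K}\Big)_+^2.$$
Take square roots and sum over $k$.

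(iii) For some $\pi$, a maximal $r$-separated set has at least $2K$ points. Apply (ii) to the uniform distribution on it. ∎

### B.3 Proof of Theorem 5.1

Write $\omega=\omega_{2K}(M)$, and assume $\omega>0$, since otherwise Lemma A.1 suffices.

**Step 1: bounded coefficients.** Increasing a sample size $N_k$ cannot increase the gap. Indeed, the larger empirical measure is the average of those of its subsamples of size $N_k$, and the supremum is convex. Replace $N_k$ by $\max\{N_k,\lceil w_kN\rceil\}$. The mixture is unchanged, and now
$$\sum_kN_k\le2N,\qquad a\le1/N.$$
Put $\kappa=\omega^2/(4N)$ and $u=\min\{\ln(2K),N^2\kappa\}$. By Lemma A.1, it suffices to prove
$$\mathcal R\ge c\sqrt{\kappa u}.\tag{5}$$

Define a measure on pairs by
$$\Lambda=\sum_k\frac{w_k^2}{N_k}\,S_k\otimes S_k,$$
so that $V=\sup_f\Lambda(\partial f)$. For any measures $\mu_k$ and any $\pi$, the Cauchy–Schwarz inequality gives
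$$\sum_k\sqrt{\chi(\mu_k,\pi)}\le\Big(N\sup_f\sum_k\frac{(\mu_k\otimes\mu_k)(\partial f)}{N_k}\Big)^{1/2}.\tag{6}$$
Taking $\mu_k=w_kS_k$ shows that $V\ge4\kappa$.

**Step 2: many functions or a large variance.** Choose $f_1,f_2,\dots$ for as long as possible, subject to
$$\Lambda(E_j)\ge\kappa,\qquad\text{where }E_j=\partial f_j\setminus\bigcup_{l<j}\partial f_l.$$
Since $\Lambda$ is finite, this stops after $m\ge1$ steps. The set $U=\bigcup_j\partial f_j$ satisfies $\Lambda(U)\le mV$, and $\Lambda(\partial f\setminus U)<\kappa$ for every $f$.

The functions $f_1,\dots,f_m$ partition $\mathcal Z$ into cells. Let $A_k$ be a cell of largest $S_k$-mass, and let $\mu_k$ be the restriction of $w_kS_k$ to $A_k$. The set $A_k\times A_k$ is disjoint from $U$. So (6) gives, for every $\pi$,
$$\sum_k\sqrt{\chi(\mu_k,\pi)}\le\sqrt{N\kappa}=\omega/2.$$

Let $R=M-\sum_k\mu_k$ and $\delta_k=1-S_k(A_k)$. Summing over the cells $A$, we have
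$$\delta_k\le1-\sum_AS_k(A)^2=(S_k\otimes S_k)(U).$$
Therefore
$$|R|=\sum_kw_k\delta_k\le\Big(2N\sum_k\frac{w_k^2\delta_k^2}{N_k}\Big)^{1/2}\le\sqrt{2NmV}.$$

For each $\pi$ we may split $R$ into $K$ further pieces. By (1) and (F2), with $\beta=2^{-v-2}$ and a constant $C_0$ depending only on $v$,
$$\omega\le\omega/2+\omega_K(R)\le\omega/2+C_0K^{-\beta}\sqrt{2NmV}.$$
Consequently,
$$m\cdot\frac V\kappa\ge H^2,\qquad\text{where }H=\frac{K^\beta}{\sqrt2\,C_0}.\tag{7}$$

**Step 3: the fluctuation.** Lemma A.2 gives $\mathcal R\ge\frac12\sqrt{\kappa\min\{1,N^2\kappa\}}$. This proves (5) when $u$ is at most any fixed constant. For larger $u$, the integer
$$s=\big\lfloor\min\{\log_{11}H,\ N^2\kappa/16\}\big\rfloor$$
satisfies $s\ge\max\{1,cu\}$.

If $V\ge H\kappa$, then Lemma A.2 gives $\mathcal R\ge\frac12\sqrt V\ge\frac12\sqrt{s\kappa}$, as required. Otherwise (7) gives $m\ge H\ge11^s$. In that case put
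$$B_j=\sum_{i:\,(z_i,z_i')\in E_j}a_i^2.$$
Then $\mathbb EB_j=\Lambda(E_j)\ge\kappa$ and $\operatorname{Var}B_j\le\mathbb EB_j/N^2$. By Chebyshev's inequality,
$$\Pr\{B_j<\kappa/2\}\le4/(N^2\kappa)\le1/4.$$
By Markov's inequality, with probability at least $1/2$, at least $m/2$ indices have $B_j\ge\kappa/2$. Fix samples for which this holds.

Reveal the signs of the pairs in $E_1,E_2,\dots$ in this order. Since $E_j\subseteq\partial f_j\subseteq E_1\cup\dots\cup E_j$, the variable $Y_{f_j}$ is a previously revealed quantity plus an independent symmetric sum of variance $B_j$.

Let $t=\sqrt{s\kappa}/4$. When $B_j\ge\kappa/2$, Lemma A.3 applies with $W=\kappa/2$ and $b=1/N$. It shows that $|Y_{f_j}|\ge t$ has conditional probability at least $11^{-s}$. Hence
$$\Pr_\sigma\Big\{\max_j|Y_{f_j}|<t\Big\}\le(1-11^{-s})^{m/2}\le e^{-1/2}.$$
Thus $\mathcal R\ge t/6$, which proves (5). ∎

### B.4 Proof of Theorem 5.2

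Write $\overline\omega=\overline\omega_K(M)$. We first deduce (3) from (2). With $N_k=\lfloor N/K\rfloor$, we have $a\le4/N$ and $V\le C\overline\omega^2/N$. Also $1/K\le\overline\omega^2$ and $\lambda\le\sqrt{\ln(2K)/K}\le C\overline\omega$. Lemmas A.1 and A.2 now give (3).

It remains to prove (2). For bounded $K$, take $K$ copies of $M/K$. We may thus assume that $K$ is large in terms of $v$ and $\eta$.

Let $\mathcal F_0\subseteq\mathcal F$ be an $L_1(M)$-cover of radius $1/K$, with $|\mathcal F_0|\le CK^{v+1}$. Fix an integer $L\ge16$ with $(L/2)^{\eta/2}\ge2$, and set
$$K_0=\Big\lfloor\frac K{24L}\Big\rfloor,\qquad J=\Big\lfloor\frac\eta2\log_2K\Big\rfloor,\qquad k_j=\lceil2^{-j}K_0\rceil,\qquad\Omega_j=\overline\omega\sqrt{K/k_j}.$$
For $0\le j\le J$ we have $K^{1-\eta}\le k_j\le K$, and hence $\omega_{k_j}(M)<\Omega_j$.

**Step 1: a random piece that is good for every function.** Fix $j\le J$, and write $k=k_j$ and $\Omega=\Omega_j$. Call a decomposition of $M$ *admissible* if it has $3k$ pieces, each of mass at most $1/k$.

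Given $\pi$ on $\mathcal F_0$, choose $M=\sum_{l\le k}\mu_l$ such that the numbers $y_l=\sqrt{\chi(\mu_l,\pi)}$ have sum at most $\Omega$. Split each nonzero $\mu_l$ into
$$n_l=\big\lceil ky_l/\Omega+k|\mu_l|\big\rceil$$
equal copies. Since $\sum_ln_l\le3k$, adding zero pieces gives an admissible decomposition. The total of $\chi(\cdot,\pi)$ over its pieces is $\sum_ly_l^2/n_l\le\Omega^2/k$.

Associate with each admissible decomposition the vector of its totals of $\chi(\cdot,f)$, indexed by $f\in\mathcal F_0$. The convex hull of these vectors contains a point with all coordinates below $2\Omega^2/k$. Otherwise, a separating hyperplane would give a $\pi$ contradicting the previous paragraph.

Draw a decomposition according to this convex combination, and then draw one of its $3k$ pieces uniformly. The density $\varphi:\mathcal Z\to[0,1]$ of this piece with respect to $M$ satisfies
$$\mathbb E\varphi\equiv\frac1{3k_j},\qquad M\varphi\le\frac1{k_j},\qquad\mathbb E\chi(\varphi M,f)\le\frac{2\Omega_j^2}{3k_j^2}\quad(f\in\mathcal F_0).$$
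Denote its law by $\Phi_j$. Define the nonrandom function
$$h_{j,f}(z)=3k_j^2\,f(z)\,\mathbb E_{\varphi\sim\Phi_j}\big[\varphi(z)\,M(\varphi(1-f))\big].$$
Then $0\le h_{j,f}\le1$ and $Mh_{j,f}\le2\Omega_j^2$. Moreover, every measure $R\le M$ satisfies
$$k_j^2\,\mathbb E\chi(\varphi R,f)\le k_j^2\,\mathbb E\big[R(\varphi f)\,M(\varphi(1-f))\big]=\tfrac13Rh_{j,f}.\tag{8}$$

**Step 2: removing pieces.** Start with the remainder $R=M$. For $j=0,\dots,J$, stage $j$ repeats the following operation $3Lk_j$ times:

> Draw a fresh $\varphi\sim\Phi_j$, output the piece $\varphi R$, and replace $R$ by $(1-\varphi)R$.

Let $R_j$ be the remainder at the start of stage $j$, and $R_{J+1}$ the final remainder. Let $\mathcal H$ consist of the constant $1$ and all the functions $h_{j,f}$.

In each stage $j$ we apply Lemma A.4 to two kinds of variables, both with values in $[0,1]$:

- its second inequality to $k_jR(\varphi h)$, for every $h\in\mathcal H$;
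- its first inequality to $k_j^2\chi(\varphi R,f)$, for every $f\in\mathcal F_0$.

The number of applications is polynomial in $K$. With $\ell=C\ln(2K)$, there is therefore an outcome for which all of these inequalities hold. Fix such an outcome.

The variables of the first kind have conditional mean $Rh/3\ge R_{j+1}h/3$, and their sum over the stage is at most $k_jR_jh$. Hence
$$R_{j+1}h\le\frac2L\Big(R_jh+\frac\ell{k_j}\Big).$$
Since $k_j$ is nonincreasing, induction gives
$$R_jh\le(2/L)^jMh+\ell/k_j\qquad(0\le j\le J+1).\tag{9}$$

Now consider the second kind. By (8) and (9), the total of $\chi(\cdot,f)$ over the pieces of stage $j$ is at most
$$\frac{2Lk_jR_jh_{j,f}+\ell}{k_j^2}\ \le\ 4L\Big(\frac8L\Big)^j\frac{\overline\omega^2K}{K_0^2}+\frac{(2L+1)\,\ell\,4^j}{K_0^2}.$$
Since $L\ge16$ and $4^J\le K^\eta$, the sum over all stages is at most
$$C\overline\omega^2/K+C\ell K^{\eta-2}\le C\overline\omega^2/K.$$

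Output $R_{J+1}$ as one more piece. By (9) with $h=1$ and the choice of $L$, its mass is at most $1/K+C\ell K^{\eta/2-1}$. Its contribution is at most the square of this mass, which is again at most $C\overline\omega^2/K$.

**Step 3: completing the design.** The number of pieces is at most $3L(2K_0+J+1)+1\le K/2$. Split each nonzero piece $\mu$ into $\lceil K|\mu|/2\rceil$ equal copies. This does not increase the totals of $\chi$. It produces at most $K$ pieces $\mu_k=w_kS_k$, each of mass at most $2/K$.

If $M$ is non-atomic, divide every cell $A$ generated by $\mathcal F_0$ into sets of masses $\mu_k(A)$, and collect the $k$th sets. This replaces the pieces by restrictions of $M$ to disjoint sets, without changing $|\mu_k|$ or $\mu_kf$ for $f\in\mathcal F_0$.

Finally, let $f\in\mathcal F$, and choose $f_0\in\mathcal F_0$ with $M|f-f_0|\le1/K$. Then
$$\sum_k|\chi(\mu_k,f)-\chi(\mu_k,f_0)|\le\sum_k|\mu_k|\cdot\mu_k|f-f_0|\le\frac2{K^2}\le\frac{2\overline\omega^2}K.$$
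This proves (2). ∎

### B.5 Proofs of Theorems 6.1 and 6.2

Suppose that $\omega_k(T)\le Ck^{-\gamma}$ for all $k$, where $0<\gamma<1/2$. Taking $\eta=1/2-\gamma$ gives $\overline\omega_K(T)\le CK^{-\gamma}$. By Theorem 5.2,
$$G_T^\circ(N,K)\le C\lambda K^{-\gamma}.\tag{10}$$
If $\omega_{2K}(T)\ge cK^{-\gamma}$, then Theorem 5.1 gives the reverse inequality, because $\lambda\le\sqrt{\ln(2K)/K}\le CK^{-\gamma}$. This proves Theorem 6.2(i). Part (ii) follows in the same way from Lemma 4.1(i) and (iii), with $\gamma=1/(2d^*)$.

By (1) and (F2), inequality (10) holds for all $T$ with $\gamma=2^{-v-2}$. This proves the first claim of Theorem 6.1.

For the converse, fix $K$. Choose $2^K+1$ functions whose target risks differ pairwise by at least $2\Delta$, for some $\Delta>0$. The weights of any design have at most $2^K$ subset sums. So one of these risks $Tf$ is at distance at least $\Delta$ from all subset sums. Rounding each $S_kf$ to $0$ or $1$ gives
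$$\Delta\le|Mf-Tf|+\sum_kw_k\min\{S_kf,1-S_kf\}\le(1+4\sqrt N)\,\mathrm{gap},$$
by Lemma A.1 and Theorem 3.1. Hence $\sqrt N\,G_T(N,K_N)$ stays bounded away from zero along any subsequence on which $K_N$ is bounded. ∎

### B.6 Proof of Theorem 6.3

The lower bound uses random set systems, whose shatter functions are controlled by the following lemma.

**Lemma B.1.** *Fix $\alpha>1$ and $B\ge1$. There is a constant $A$ with the following property. Consider a $0/1$ matrix with at most $Bp^{-\alpha}$ rows and at most $p^{-B}$ columns. Suppose that its entries are independent, each equal to $1$ with probability at most $p$. With probability tending to $1$ as $p\to0$, for every $m\ge1$, any $m$ columns display at most $Am^\alpha$ distinct rows.*

*Proof.* If $m\ge1/p$, there are at most $Bm^\alpha$ rows in total. So let $m<1/p$, fix $m$ columns, and put $r=\lfloor\alpha\rfloor+1$.

At most $(2m)^\alpha$ patterns have fewer than $r$ ones. The number of rows with at least $r$ ones is a sum of independent indicators with mean at most $Bm^\alpha(mp)^{r-\alpha}$. For $A'\ge e^2B$, Chernoff's bound shows that it exceeds $A'm^\alpha$ with probability at most
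$$\big(e^{-1}(mp)^{r-\alpha}\big)^{A'm^\alpha}.$$

If $m\le p^{-1/2}$, this is at most $p^{(B+1)m}$, provided that $A'(r-\alpha)\ge2(B+1)$. If $m>p^{-1/2}$, it is at most $e^{-m^\alpha}$, which is at most $p^{(B+1)m}$ for small $p$. A union bound over all sets of columns leaves failure probability at most $\sum_{m\ge1}p^m$. ∎

*Proof of Theorem 6.3(i).* The first term follows from (1) and (10).

For the second, we use the standard halving argument. By the uniform law of large numbers, for large $l$ there are $2^lK$ points whose empirical measure is within $1/K$ of $T$ in $D_{\mathcal F}$.

Given an even number $n$ of points, apply (F3) to $\mathcal F\cup\{1\}$. Change at most $Cn^{1/2-1/(2d)}$ signs to balance them, and keep the positive half. This moves the empirical measure by at most $Cn^{-1/2-1/(2d)}$.

After $l$ halvings, $K$ points remain, and the total error is at most $CK^{-1/2-1/(2d)}$. Use these point masses as equally weighted sources. ∎

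*Proof of Theorem 6.3(ii).* **Step 1: a random class on $n$ points.** Let $n$ be large, and put
$$p_1=n^{-1/d^*},\qquad p_2=n^{-1/\min\{d,d^*\}}\le p_1.$$
For $l=1,2$, draw $m_l=\lceil C_1p_l^{-d}\rceil$ independent subsets of $[n]$, each containing every point independently with probability $p_l$. The absolute constant $C_1\ge1$ is chosen below. Let $\mathcal F_n$ consist of the indicators of both families, and set
$$s=1+\big\lfloor\log_{121}(p_2^{-d}/n)\big\rfloor,\qquad t=\sqrt{sp_2/(512n)}.$$
Thus $s=1$ if $d\le d^*$, and $s\asymp\ln n$ if $d>d^*$.

We claim that, for $n\ge n_0(d,d^*)$, the following hold together with positive probability.

(a) $\mathcal F_n$ has type $(d,d^*,A)$, with $A$ independent of $n$.

(b) If $\pi$ is uniform on the first family, then $\rho_\pi(i,i')\ge p_1/2$ for all $i\ne i'$.

(c) If $\nu\in\mathbb R^n$ has at least $n/2$ coordinates in $[-1/n,-1/(2n)]$, then $|\langle\nu,f\rangle|\ge t$ for some $f\in\mathcal F_n$.

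For the primal bound in (a), apply Lemma B.1 to each family separately, with sets as rows, $p=p_l$ and $\alpha=d$. For the dual bound, apply it to both families together, with points as rows, $p=p_1$ and $\alpha=d^*$.

For (b), the number of sets in the first family separating a given pair is binomial, with mean at least $m_1p_1\ge n^{(d-1)/d^*}$. Chernoff's bound and a union bound over pairs apply. Thus (a) and (b) hold with probability tending to $1$.

For (c), fix such a vector $\nu$, and let $\mathcal I$ be the set of its coordinates in the given interval. Let $f,f'$ be independent random indicators of density $p_2$. With probability at least $1/2$, they differ on at least $np_2/4$ points of $\mathcal I$. Given the set where they differ, the signs of $f-f'$ on it are independent and uniform.

Apply Lemma A.3 to the coordinates in $\mathcal I$, with $b=1/n$ and $W=p_2/(16n)$. This is allowed because $np_2\ge32s$ for large $n$. The other coordinates contribute an independent symmetric term. Therefore
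$$\Pr\{\langle\nu,f-f'\rangle\ge2t\}\ge11^{-s}/4.$$
So one of the half-spaces $\{f:\langle\nu,f\rangle\ge t\}$ and $\{f:\langle\nu,f\rangle\le-t\}$ has probability at least $\theta=11^{-s}/8$.

Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. By (F4), a sample of size $Cn\,121^s\le121\,Cp_2^{-d}$ hits all half-spaces of probability at least $\theta$, with probability at least $0.9$. Choosing $C_1$ large enough gives (c), and proves the claim.

**Step 2: a single class.** Fix such a class $\mathcal F_n$ for every $n\ge n_0$. Place these classes on disjoint ground sets, extend their functions by zero, and let $\mathcal F$ be the union. Since $\sum_jx_j^\alpha\le(\sum_jx_j)^\alpha$ for $x_j\ge0$ and $\alpha>1$, the class $\mathcal F$ has type $(d,d^*,A+1)$.

**Step 3: bias or fluctuation.** Given $K$, let $n=\max\{8K,n_0\}$, and let $T$ be uniform on the ground set $[n]$ of $\mathcal F_n$. Consider any $(N,K)$-design with mixture $M$, and put
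$$\mathcal I=\{i\in[n]:M\{i\}\le1/(2n)\}.$$

Suppose first that $|\mathcal I|\ge n/2$. Applying (c) to $\nu_i=M\{i\}-1/n$ gives $\mathrm{gap}\ge D_{\mathcal F}(M,T)\ge t$. Here
$$t\asymp K^{-1/2-1/(2d)}\quad\text{if }d\le d^*,\qquad t\asymp\sqrt{\ln(2K)/K^{1+1/d^*}}\quad\text{if }d>d^*.$$
Since $N\ge K$, in both cases $t\ge c\,r(N,K)$.

Suppose next that $|\mathcal I|<n/2$. Then $M$ dominates the measure $\mu$ that gives mass $1/(2n)$ to each point of $[n]\setminus\mathcal I$. We have $|\mu|\ge1/4$ and $1/(2n)\le|\mu|/(4K)$. By (b), monotonicity and Lemma 4.1(ii),
$$\omega_{2K}(M)\ge\omega_{2K}(\mu)\ge\sqrt{p_1}/16\ge cK^{-1/(2d^*)}.$$
Since $d^*>1$, we also have $\lambda\le CK^{-1/(2d^*)}$. Theorem 5.1 now gives
$$\mathrm{gap}\ge c\lambda K^{-1/(2d^*)}\ge c\,r(N,K).\qquad∎$$
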